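# No Step Size Is Small Enough: Continuous vs. Discrete Optimization of a ReLU Neuron in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Over a smooth objective, the step size at which gradient descent follows gradient flow is set by curvature, regardless of dimension. Training losses of rectified linear (ReLU) networks are only piecewise smooth, but the pieces have favorable curvature, and experiments show little change when the step size is reduced. We ask whether this change tends to zero with the step size, uniformly in the size of the problem. It does not, even for one ReLU neuron trained on Gaussian data, where every piece of the loss is convex. When the number of samples is proportional to the dimension, two runs from the same initialization with step sizes $\eta$ and $\eta/2$ are at distance at least $cT^{5/2}$ at a short time $T$, with $c$ independent of $\eta$. We prove a matching upper bound up to logarithmic factors, and extend the lower bound to width-one networks of every depth. In each fixed dimension, gradient descent over the neuron almost surely converges to a unique gradient flow. The limits of small step size and high dimension therefore do not commute.

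## 1 Introduction

Gradient flow is a common stand-in for gradient descent in the theory of deep learning. Elkabetz and Cohen (2021) studied when this substitution is justified. Their Theorem 3 bounds the required step size in terms of the Hessian and gradient around the flow. Suppose that in this neighborhood the Hessian is positive semi-definite with norm at most $\beta$, and the gradient has norm at most $\gamma$. Then gradient descent stays within $\epsilon$ of the flow until time $T$ provided

$$\eta<\epsilon/(\beta\gamma T).\tag{1}$$

The dimension does not appear. For ReLU networks, they bound the Hessian inside each region of constant activation pattern, and suggest characterizing the discrepancy region by region. They also compare runs with step sizes $\eta$ and $\eta/r$, and observe a drift that is small relative to the distance traveled.

In a large problem, many activation boundaries are crossed at every step. This raises a question about that experiment: *does the drift vanish as $\eta\to0$ uniformly in the size of the problem, or does it have a floor?*

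We show that it has a floor, and determine its order. We work with a single ReLU neuron, the square loss, non-negative labels and Gaussian inputs. Inside every region the Hessian is positive semi-definite, and $\beta$ and $\gamma$ are bounded independently of dimension. A region-by-region use of (1) would thus predict a drift of $O(\eta T)$. In high dimension the drift is instead $T^{5/2+o(1)}$, for all sufficiently small $\eta$.

The cause is samples whose preactivation rises to almost exactly zero and then turns back. Heuristically, if two runs are at distance $D$, then a fraction $D\sqrt T$ of the samples is activated in one run and missed in the other. Once activated, a sample is kept active by its own gradient, and it pushes the weights for a time of order $T$. These pushes are nearly orthogonal, so together they produce a distance of $T(D\sqrt T)^{1/2}$. This exceeds $D$ until $D$ reaches $T^{5/2}$.

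### 1.1 Contributions

We prove:

1. a lower bound on the drift that is independent of step size, for typical data, random initialization and every ratio of samples to dimension;
2. as a consequence, that no dimension-free step size guarantees proximity to gradient flow;
3. an upper bound showing that the exponent $5/2$ is exact;
4. bounds on the mean-field equations of ReLU gradient descent that are uniform in the step size, although the gradient is discontinuous.

### 1.2 Paper Organization

Section 2 gives the setting and a known high-dimensional limit for smooth losses. Section 3 extends this limit to ReLU. Sections 4 and 5 present the lower and upper bounds. Section 6 discusses earlier work, and Section 7 closes with limitations. Appendix A contains the complete proofs.

## 2 Preliminaries: Gradient Descent in High Dimension

Let $x_1,\dots,x_N$ be independent $\mathcal N(0,I_d)$ inputs, where $d\to\infty$ and $d/N\to\phi\in(0,\infty)$. The labels are $y_i=g(\langle w_*,x_i\rangle)$ for a unit vector $w_*$. The function $g:\mathbb R\to[0,\infty)$ is Borel, has at most linear growth, and is not almost everywhere zero. Examples include zero-one labels and the realizable case $g=\sigma$, where $\sigma(z)=\max\{z,0\}$.

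We minimize $f=\frac1{2N}\sum_i(\hat y(x_i)-y_i)^2$. For depth $n=1$ the model is the neuron $\hat y(x)=\sigma(\langle w,x\rangle)$. For $n\ge2$ it is the width-one network

$$\hat y(x)=v^{(n)}\sigma\big(\cdots v^{(2)}\sigma(\langle w,x\rangle)\big),$$

with all weights trained. We initialize $w_0\sim\mathcal N(0,I_d/d)$ and $v^{(j)}=1$. Any other fixed initialization scale, however small, is covered by rescaling $g$ and time.

With the convention $\sigma'(0)=0$, the scalar weights keep a common value $v_k$ while positive. Writing $p_k=v_k^{n-1}$ and $F(p,z,y)=p(y-pz)\mathbf 1\{z>0\}$, gradient descent reads

$$w_{k+1}=w_k+\frac\eta N\sum_iF(p_k,\langle w_k,x_i\rangle,y_i)\,x_i,\qquad v_{k+1}=v_k+\frac{\langle w_k,w_{k+1}-w_k\rangle}{v_k}.\tag{2}$$

For $n=1$ we have $p_k=1$, and $v_k$ plays no role. We set $t_k=k\eta$ and $w^\eta(t)=w_{\lfloor t/\eta\rfloor}$. Constants $c,C,T_0>0$ depend only on $g,\phi,n$, and may change between lines. For a random variable, $\|\cdot\|$ is the $L^2$ norm.

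Consider two runs $A$ and $B$ with the same data and initialization, and with step sizes $\eta_A$ and $\eta_B$. Each uses the indices $k$ with $t_k\le T$. We drop the name of the run from formulas that hold for both.

The runs are described by the following *scalar model* of a typical sample. Let $G,G_*$ be independent standard Gaussians. Let $\xi=(\xi^A_k,\xi^B_l)_{k,l}$ be a centered Gaussian vector independent of them. The preactivation $z_k$ and the *force* $F_k$, a given function of $(z_k,G_*)$, satisfy

$$u_k=a_kG+b_kG_*+\eta\sum_{j<k}R_{kj}\xi_j,\qquad z_k=u_k+\phi\eta\sum_{j<k}R_{kj}F_j.\tag{3}$$

The covariance and coefficients are determined recursively by $a_0=1$, $b_0=0$, $R_{j+1,j}=1$ and

$$\begin{gathered}\mathbb E[\xi^X_j\xi^Y_k]=\phi\,\mathbb E[F^X_jF^Y_k]\qquad(X,Y\in\{A,B\}),\\ a_{k+1}=a_k+\eta\,\mathbb E[GF_k],\qquad b_{k+1}=b_k+\eta\,\mathbb E[G_*F_k],\\ R_{k+1,j}=R_{kj}+\eta\sum_{i=j+1}^k\Gamma_{ki}R_{ij}.\end{gathered}\tag{4}$$

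Here $\Gamma_{ki}$ is the derivative of $\mathbb EF_k$ with respect to a deterministic shift of $u_i$, with $G_*$ and all coefficients held fixed.

**Theorem 1** (Gerbelot et al., 2024). *Suppose each run follows*

$$w_{k+1}=w_k+\frac\eta N\sum_i\Phi_k(\langle w_k,x_i\rangle,\langle w_*,x_i\rangle)\,x_i,$$

*where the $\Phi_k$ are deterministic smooth functions with bounded first and second derivatives. Form the scalar model with $F_k=\Phi_k(z_k,G_*)$. Then, in probability, $\langle w^X_j,w^Y_k\rangle\to\mathbb E[u^X_ju^Y_k]$. Moreover, the sample average of any pseudo-Lipschitz function of $(\langle w_k,x_i\rangle,\langle w_*,x_i\rangle)$ converges in probability to its expectation at $(z_k,G_*)$.*

*Proof.* Apply Theorem 3.2 of Gerbelot et al. (2024) to the three columns $\sqrt d\,(w^A,w^B,w_*)$, the last of which is never updated. The resulting recursion for the weights is linear, and solving it gives the expression for $u_k$. Gaussian integration by parts gives the updates of $a_k$ and $b_k$. ∎

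## 3 The Scalar Model of a ReLU Neuron is Monotone

From now on, $y=g(G_*)$ and

$$F_k=F(p_k,z_k,y),\qquad p_k=v_k^{n-1},\qquad v_0=1,\qquad v_{k+1}=v_k+\eta\,\mathbb E[z_kF_k]/v_k.\tag{5}$$

This force is discontinuous, so no Lipschitz constant is available for bounding $\Gamma$. Its jump is upward, however, and monotonicity can be used instead.

**Proposition 2.** *For $T\le T_0$ and $\eta_A,\eta_B\le T$, the model (3)–(5) is well defined and has the following properties.*

1. *The iterates of (2) satisfy $\|w^A_j-w^B_k\|_2\to\|u^A_j-u^B_k\|$ in probability.*
2. *The quantities $\sum_i|\Gamma_{ki}|$, $\mathbb Ez_k^4$ and $\mathbb EF_k^4$ are at most $C$. Each of $a_k,b_k,p_k,R_{kj}$ changes by at most $C\eta$ from $k$ to $k+1$, and $a_k,p_k,R_{kj}\in[\frac12,2]$.*
3. *For fixed $(G_*,\xi)$ and $s\ge0$, we have $z_k(G+s)-z_k(G)\ge s/4$. If $u$ is shifted by a vector $\psi$, the new value of $z_k$ lies between $z_k(G-8\|\psi\|_\infty)$ and $z_k(G+8\|\psi\|_\infty)$.*
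4. *Within each run, $\|F_j-F_k\|^2\le C|t_j-t_k|$.*

*Proof sketch (complete proof in Subappendix A.1).* After a linear term is absorbed, (3) becomes a recursion with a non-negative kernel and a non-decreasing non-linearity. Every perturbation is then dominated by a perturbation of $G$, whose expected effect is bounded by integration by parts. These bounds hold uniformly over smooth approximations of the force, to which Theorem 1 applies. ∎

## 4 Reducing the Step Size Does Not Close the Gap

The following is our main result.

**Theorem 3.** *For every depth $n\ge1$ there are $T_0,c>0$ with the following property. If $T\le T_0$ and $0<2\eta'\le\eta\le cT$, then with probability tending to one as $d\to\infty$,*

$$\|w^\eta(s)-w^{\eta'}(s')\|_2\ge c\,T^{5/2}\qquad\text{for all }s,s'\in[T/2,T].$$

*Proof sketch (complete proof in Subappendix A.2).* Consider an event on which one run activates the sample and the other never does. By (4), its indicator defines a Gaussian direction that moves the first run and leaves the second unchanged. Shifting along this direction separates the maxima of the two preactivation paths. Choosing $G$ so that zero falls between the maxima gives a new event of the same kind.

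A second shift forces the maxima to occur early. As a result, one round takes time $O(hT)$, for a parameter $h$ of our choice, and improves a separation of $\delta T^{5/2}$ to $e^{-C/h^2}\sqrt\delta\,T^{5/2}$. The difference between the two time grids supplies the first event. Letting $h$ grow geometrically brings $\delta$ to a constant within time $T/2$. ∎

The times $s$ and $s'$ may differ, so the gap is not a delay along a common path. For $n=1$ the predictors also differ: the odd part of $\sigma(\langle w,x\rangle)$ is $\langle w,x\rangle/2$, so their $L^2$ distance is at least half the distance between the weights.

**Corollary 4.** *Fix $T\le T_0$ and finitely many step sizes in $(0,cT]$, any two of which differ by a factor of at least two. Let $w(\cdot)$ be any curve depending on the data and initialization, such as the first layer of a gradient flow trajectory. With probability tending to one, all the step sizes but at most one satisfy $\|w^\eta(T)-w(T)\|_2\ge\frac c2T^{5/2}$.*

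*Proof.* Two exceptions would contradict Theorem 3 by the triangle inequality. ∎

In particular, for $\epsilon<\frac c2T^{5/2}$, no dimension-free upper bound on $\eta$ guarantees $\epsilon$-approximation of gradient flow up to time $T$, or over any longer horizon.

This failure does not come from ambiguity in the flow. The next statement is an instance of a known principle for one-sided Lipschitz vector fields (see Lions and Seeger, 2024).

**Proposition 5.** *Let $n=1$, and fix any training set with non-negative labels. For almost every $w_0$, gradient flow in the sense of Clarke has a unique trajectory, and $w^\eta(\cdot)$ converges to it locally uniformly as $\eta\to0$.*

*Proof sketch (complete proof in Subappendix A.4).* The backward flow is a Lipschitz map. Its fibers are connected, and almost all of them are countable, so almost all are single points. ∎

Thus, for a single neuron, $\|w^\eta(T)-w^{\eta/2}(T)\|_2$ tends to zero if $\eta\to0$ first, and stays above $cT^{5/2}$ if $d\to\infty$ first.

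## 5 The Exponent 5/2 is Exact

**Theorem 6.** *Let $n=1$, $T\le T_0$ and $\eta,\eta'\le T^3$. With probability tending to one as $d\to\infty$,*

$$\|w^\eta(T)-w^{\eta'}(T)\|_2\le T^{5/2}\log^C(1/T).$$

*Proof sketch (complete proof in Subappendix A.3).* The kernels $R$ of the two runs agree up to order $T^{3/2}$. Monotonicity then shows that the values of $G$ at which the sample becomes active are close in the two runs. The activations can disagree for long only if the preactivation moves slowly on one side of zero, which has probability about $\sqrt T$. Up to logarithms, this gives $\epsilon^2\lesssim\epsilon T^{5/2}+\epsilon^2\sqrt T$ for a quantity $\epsilon$ that bounds the distance. ∎

By Proposition 2, each run travels a distance of order $T$. The relative drift is therefore $T^{3/2+o(1)}$ as $T\to0$. A drift can thus be small relative to the distance traveled, as in the experiments of Elkabetz and Cohen (2021), without tending to zero with the step size.

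## 6 Related Work

The closest work is Elkabetz and Cohen (2021), from which the question and the comparison of step sizes are taken. Our results do not contradict their theorems, which require smoothness around the trajectory. They show that bounds on curvature inside activation regions cannot yield a dimension-free extension across regions.

Li, Zhou and Yan (2026) analyze ReLU gradient descent through a fixed finite sequence of separated transversal crossings, obtaining $O(\eta)$ error and a first order expansion. Theorem 3 shows that no such estimate holds uniformly in the size of the problem. Non-uniqueness of ReLU gradient flow (see Lyu et al., 2021) is a different obstruction, which Proposition 5 excludes here. Known instabilities at large step size (Kong and Tao, 2020; Cohen et al., 2021) disappear when the step size is reduced.

The scalar model comes from dynamical mean-field theory, made rigorous for these problems by Celentano, Cheng and Montanari (2021) and Gerbelot et al. (2024). The former assume Lipschitz forces, and pass to continuous time through a dimension-free discretization bound. Theorem 3 shows that this bound is false for ReLU. Learning guarantees for a single neuron (Soltanolkotabi, 2017; Yehudai and Shamir, 2020) concern the final error, and are compatible with a separation at intermediate times.

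Square root growth of perturbations is an old idea. Van Vreeswijk and Sompolinsky (1998) derived it, by methods of physics, for the activity of random recurrent networks of binary units. In turbulence, separation that survives the removal of a perturbation is known as spontaneous stochasticity (Bernard, Gawędzki and Kupiainen, 1998). Altıntaş et al. (2025) observed strong sensitivity of neural network training to tiny perturbations of the weights. In our setting nothing is perturbed except the step size, and the size of the separation is bounded from both sides.

## 7 Conclusion

### 7.1 Summary

For a ReLU neuron in high dimension, halving the step size moves gradient descent by $T^{5/2+o(1)}$, however small the step size already is. This happens although every piece of the loss is convex and gradient flow is almost surely unique.

### 7.2 Discussion

The results concern short times, width one and non-negative labels. In wider networks, residuals of either sign occur at activation boundaries, and Proposition 2 would need a new proof. The constant $c$ that we obtain is small, and we give no rate in $d$. Corollary 4 also allows one exceptional step size, because we do not analyze gradient flow directly.

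Two questions seem most natural. How fast must $\eta$ decrease with $d$ for gradient descent to follow the flow? And do scalar quantities, such as the training loss, converge as $\eta\to0$ uniformly in $d$, even though the weights do not?

## Appendix A: Deferred Proofs

We decrease $T_0$ finitely many times without comment. No constant depends on $T$ or on the step sizes. The Sudakov–Fernique and Borell–TIS inequalities are used in their standard forms (Adler and Taylor, 2007, Chapter 2).

### A.1 Proof of Proposition 2

#### A.1.1 Uniform Bounds for Smooth Forces

For $\varsigma>0$, let $H_\varsigma$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\varsigma,\infty)$. Let $g_\varsigma\ge0$ be smooth and compactly supported, with a common linear growth bound, and with $g_\varsigma\to g$ almost everywhere as $\varsigma\to0$. Consider the model (3)–(5) with $y=g_\varsigma(G_*)$ and force

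$$F_k=p_kyH_\varsigma(z_k)-p_k^2\int_0^{z_k}H_\varsigma.$$

Assume inductively that $a_i,v_i,p_i,R_{ij}\in[\frac12,2]$ and $|b_i|\le1$ for $i\le k$. Let $K$ be the strictly lower triangular matrix with entries $K_{ij}=\phi\eta R_{ij}$. Its row sums are at most $2\phi T$. Since $z=u+KF$ and $|F_i|\le2y+4|z_i|$,

$$\max_{i\le k}(|z_i|+|F_i|)\le C\Big(1+|G|+|G_*|+\eta\sum_{j<k}|\xi_j|\Big).\tag{6}$$

As $\|\xi_j\|=\sqrt\phi\|F_j\|$, we get $\|F_k\|\le C+CT\max_{j<k}\|F_j\|$, and hence $\|F_k\|\le C$. The $\xi_j$ are Gaussian, so (6) also bounds fourth moments.

Regard $F_i$ as a function of $z_i$, and put $P_i(z_i)=F_i+4z_i$. This function is non-decreasing. With $L=(I+4K)^{-1}$,

$$z=Lu+LK\,P(z).\tag{7}$$

In the $\ell^\infty$ operator norm, $\|L-I\|\le CT$. Hence $LK$ is strictly lower triangular, and its entries below the diagonal are at least $\phi\eta(\frac12-CT)\ge0$. Also $La\ge\frac14$ entrywise, and $\|L\|\le2$.

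The derivative of $z$ under a shift of $u$ in direction $\psi$ is

$$\partial_\psi z=\big(I-LK\operatorname{diag}P'(z)\big)^{-1}L\psi.$$

The inverse is a finite sum of non-negative matrices. Varying $G$ corresponds to $\psi=a$. Consequently $\partial_Gz_k\ge\frac14$, and $|\partial_\psi z_k|\le8\partial_Gz_k$ whenever $\|\psi\|_\infty\le1$. For such $\psi$,

$$\mathbb E|\partial_\psi F_k|\le8\,\mathbb E[(P_k'+4)\partial_Gz_k]=8\,\mathbb E[G(F_k+8z_k)]\le C.$$

Thus $\sum_i|\Gamma_{ki}|\le C$. By (4) and (5), the next increments of $a,b,v,p,R$ are at most $C\eta$. These coefficients therefore stay within $CT$ of their initial values, which closes the induction. All the bounds are uniform in $\varsigma$.

#### A.1.2 Removing the Smoothing

Fix the step sizes. Take a sequence $\varsigma\to0$ along which the finitely many coefficients and covariances converge. Realize each $\xi$ as the square root of its covariance matrix applied to one fixed standard Gaussian vector. Define $z$ by (3), with the limiting coefficients and the ReLU force.

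Equation (7) still holds, with $P$ non-decreasing. By induction on $k$, if $Lu\ge Lu'$ entrywise, then the corresponding solutions satisfy $z-z'\ge Lu-Lu'$. This gives item 3.

In particular $z_k\ne0$ almost surely. By induction, the smoothed $z_k$ and $F_k$ converge almost surely to their ReLU versions. They also converge in $L^2$, by (6). So (4), (5) and item 2 pass to the limit, once we identify the limiting $\Gamma$.

Within a run, $\xi_0,\xi_1,\dots$ are linearly independent. Indeed, suppose this holds for the indices below $k$. Then $(u_0,\dots,u_k)$ has full support given $G_*$. With positive probability $F_0=\dots=F_{k-1}=0\ne F_k$, so $F_k$ is not in the span of the earlier forces. By (4), the same is true of $\xi_k$.

The covariance $\Sigma$ of $\tilde u=(u_i-b_iG_*)_{i\le k}$ is thus invertible. Differentiating the Gaussian density shows that the gradient of $\mathbb EF_k$ under shifts of $u$ is $\Sigma^{-1}\mathbb E[\tilde uF_k]$. This formula holds for both the ReLU force and the smoothed force with small $\varsigma$, and it passes to the limit.

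For item 1, compare (2) with the finite-dimensional iteration that uses the smoothed force and its deterministic $p_k$. Theorem 1 applies to the latter. We claim that the differences in $w_k$ and $v_k$ vanish in probability as $d\to\infty$ and then $\varsigma\to0$.

Suppose this holds at step $k$, and let $z_i,z_i^\varsigma$ be the two preactivations of sample $i$. The data matrix has operator norm $O(\sqrt N)$ with probability tending to one, so the mean square of $z_i-z_i^\varsigma$ vanishes. The mean square difference of the labels vanishes too. For $\rho\ge\varsigma$,

$$\frac1N\sum_iy_i^2\big(\mathbf 1\{z_i>0\}-H_\varsigma(z_i^\varsigma)\big)^2\le\Big(\frac1N\sum_iy_i^4\Big)^{1/2}\Big(\frac{\#\{i:|z_i^\varsigma|\le\rho\}+\#\{i:|z_i-z_i^\varsigma|\ge\rho\}}N\Big)^{1/2}.$$

The first count is asymptotically at most $C\rho N$, by Theorem 1 and $\partial_Gz_k\ge\frac14$. The second is a vanishing fraction of $N$. Letting $\rho\to0$ last, the forces agree in mean square. The operator norm bound then gives the claim for $w_{k+1}$. Theorem 1, applied to the average of force times preactivation, gives it for $v_{k+1}$. Item 1 follows.

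#### A.1.3 Regularity in Time

Let $j<k$ and $\tau=t_k-t_j$. By (3), (6) and item 2, $|z_k-z_j|\le C\tau(|G|+Q)$, where

$$Q=1+|G_*|+\eta\sum_{i<k}|\xi_i|+\frac1{k-j}\sum_{j\le i<k}|\xi_i|.$$

The variable $Q$ is independent of $G$ and has bounded moments. If the activations at $j$ and $k$ differ, then $|z_j|\le C\tau(|G|+Q)$. Apply item 3 on each set $\{m\le|G|<m+1\}$. Given $(G_*,\xi)$, the activations differ with probability at most

$$\sum_{m\ge0}Ce^{-m^2/2}\tau(m+1+Q)\le C\tau Q.$$

Finally, $|F_k-F_j|\le2y\,\mathbf 1\{\text{activations differ}\}+C\tau(|G|+Q)$. Squaring and taking expectations gives item 4. ∎

### A.2 Proof of Theorem 3

Let $\eta_A=\eta$ and $\eta_B=\eta'$. By Proposition 2, it suffices to work in the scalar model. Subsubappendices A.2.1 and A.2.2 introduce the objects we track. Subsubappendix A.2.3 defines the shifts, A.2.4 proves the basic step, and A.2.5 iterates it.

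#### A.2.1 Preliminaries

Define

$$\bar u_k=u_k/a_k-G,\qquad \nu_k=(\bar u_{k+1}-\bar u_k)/\eta,\qquad M=\max_k\bar u_k.$$

These depend only on $(G_*,\xi)$, and $M\ge\bar u_0=0$. We have $z_k=u_k$ up to and including the first index at which $u_k>0$. Hence a run never activates the sample exactly when $G+M\le0$.

By items 2 and 4 of Proposition 2, with $\bar b=\mathbb E[G_*F_0]$,

$$\nu_k=\bar b_kG_*+\xi_k+\sum_{j\le k}e_{kj}\xi_j,\qquad|\bar b_k-\bar b|\le C\sqrt T,\qquad\sum_j|e_{kj}|\le CT,\tag{8}$$

for deterministic $\bar b_k$ and $e_{kj}$.

The runs share $F_0$, and hence $\xi_0$, whose variance is a positive constant. Write $\xi_k=\rho_k\xi_0+\zeta_k$, with $\zeta$ independent of $\xi_0$. Item 4 gives $|\rho_k-1|\le C\sqrt T$. Together with Sudakov–Fernique comparison to Brownian motion, it also gives $\mathbb E\max|\zeta_k|\le C\sqrt T$, the maximum being over both runs. With $V=\xi_0+\bar bG_*$,

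$$|\nu_k-V|\le C\sqrt T(|G_*|+|\xi_0|)+2\max_j|\zeta_j|.\tag{9}$$

Choose $y_0>0$ so that $\mathcal Y=\{y\ge y_0,\ |G_*|\le1/y_0\}$ has positive probability. Choose $C$ so that $\mathcal Z=\{\max|\zeta_k|\le C\sqrt T\}$ has probability at least $\frac12$. On $\mathcal Y\cap\mathcal Z\cap\{|V|\le3\}$, both runs satisfy

$$|\nu_k-V|\le\kappa:=\Lambda\sqrt T$$

for a constant $\Lambda$. Given $\mathcal Y\cap\mathcal Z$, the density of $V$ on $[-3,3]$ is bounded below.

We always have $F_j\le2y$, so $z_k\le u_k+4\phi Ty$. If $y\ge y_0$ and $\max_ku_k\le y_0/8$, it follows that $z_k\le y/4$ for all $k$. In that case

$$\tfrac y4\,\mathbf 1\{z_k>0\}\le F_k\le2y\,\mathbf 1\{z_k>0\}\quad\text{and}\quad z_k\ge u_k\qquad\text{for all }k.\tag{10}$$

#### A.2.2 Clocks and Witnesses

One run might lag behind the other, so we measure progress by the mass of activated samples. Let

$$U=\mathcal Y\cap\mathcal Z\cap\{2\le V\le3\}\cap\{-4T<G\le0\}.$$

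Then $\mathbb P(U)\le CT$. On $U$ we have $\nu_k\in[1,4]$, and (10) holds. Therefore

$$U_k:=U\cap\{z_k>0\}=U\cap\{G+\bar u_k>0\}.$$

These events increase with $k$, and $U_0$ is empty. The *clock* of a run is $\pi_k=\mathbb P(U_k)$. Integrating over $G$ gives constants $c_1,C_1>0$ such that

$$c_1\eta_X\le\pi^X_{k+1}-\pi^X_k\le C_1\eta_X\qquad(X\in\{A,B\}).\tag{11}$$

Put $\pi_*=c_1T/4$, and assume $\eta\le T/4$. Every iterate appearing in Theorem 3 has clock at least $\pi_*$. The last iterate of each run has clock at least $3\pi_*$.

**Definition 7.** Let $(X,Y)$ be an ordering of the runs. Let $S$ be an event of positive probability, and $\chi=\mathbf 1_S/\sqrt{\mathbb P(S)}$. We call $S$ a *witness of size $D$ at level $s$* if:

- on $S$, we have $F^Y_j=0$ and $F^X_j\ge0$ for all $j$;
- $\eta_X\sum_{j<k}\mathbb E[\chi F^X_j]\ge D$ whenever $\pi^X_k\ge s$.

**Lemma 8.** *Given such a witness, $\|u^X_k-u^Y_l\|\ge\sqrt\phi\,D/2$ for every $l$ and every $k$ with $\pi^X_k\ge s$.*

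*Proof.* Since $\xi$ is independent of $(G,G_*)$, equations (3) and (4) give

$$\|u^X_k-u^Y_l\|\ge\sqrt\phi\,\Big\|\eta_X\sum_{j<k}R^X_{kj}F^X_j-\eta_Y\sum_{j<l}R^Y_{lj}F^Y_j\Big\|.$$

Take the inner product with the unit vector $\chi$, and use $R^X_{kj}\ge\frac12$. ∎

It remains to find a witness of size $cT^{5/2}$ at level $\pi_*$.

#### A.2.3 Gaussian Shifts

For $\chi\in L^2$, let $\mathsf T_\chi$ be the translation of $(G_*,\xi)$ that adds $m^X_k=\mathbb E[\chi F^X_k]$ to each $\xi^X_k$. The coefficients of the model stay fixed. By (3) and (8), the translation changes

$$\bar u_k\ \text{ by }\ \frac\eta{a_k}\sum_{j<k}R_{kj}m_j,\qquad\quad\nu_k\ \text{ by }\ m_k+O\big(T\max_{j\le k}|m_j|\big).\tag{12}$$

Let $\Omega_0=\mathcal Y\cap\mathcal Z\cap\{5\kappa\le V\le6\kappa\}$. Then $\mathbb P(\Omega_0)\ge c\sqrt T$, and on $\Omega_0$ both runs have $\nu_k\in[4\kappa,7\kappa]$.

**Lemma 9.** *Let $\Omega\subseteq\Omega_0$ depend only on $(G_*,\xi)$, with $\mathbb P(\Omega)\ge\mathbb P(\Omega_0)/4$. Then $\mathbb P(\mathsf T_\chi\Omega)\ge c\sqrt T\,e^{-C\|\chi\|^2}$.*

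*Proof.* Write the projection of $\chi$ onto the span of the forces as $\sum\lambda^X_kF^X_k$, and put $W=\phi^{-1}\sum\lambda^X_k\xi^X_k$. By (4), $\mathbb E[W\xi^X_k]=m^X_k$ and $\|W\|\le\|\chi\|/\sqrt\phi$. The Gaussian change of measure and Jensen's inequality give

$$\mathbb P(\mathsf T_\chi\Omega)=\mathbb E\big[\mathbf 1_\Omega e^{-W-\|W\|^2/2}\big]\ge\mathbb P(\Omega)\exp\big(-4\,\mathbb E[\,|W|\mid\Omega_0]-\|W\|^2/2\big).$$

Split $W$ into a multiple of $\xi_0$ and a linear function of $\zeta$. The first part is at most $C\|W\|$ in absolute value on $\Omega_0$, where $\xi_0$ is bounded. The event $\Omega_0$ constrains $\zeta$ only through $\mathcal Z$, so the second part has conditional mean absolute value at most $2\|W\|$. ∎

We next define a shift that makes both paths turn downward. Fix a run $X$, a level $s\in[0,\pi_*]$ and $h\in[\eta/T,1]$. Let $k_0$ be the first index with $\pi^X_{k_0}\ge s$. For a constant $\mu$ chosen below, and for each run $Z$, put

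$$\chi_b=-\frac\mu{h\sqrt T}\mathbf 1_{U\setminus U^X_{k_0}},\qquad q^Z_k=\mathbb P(U^Z_k\setminus U^X_{k_0}),\qquad r^Z_k=\frac{\mu\,q^Z_k}{h\sqrt T}.$$

The sequence $q^Z_k$ is non-decreasing, with increments at most $C_1\eta_Z$. It satisfies $q^Z_k\ge\pi^Z_k-\pi^X_{k_0}$, and $q^X_k=0$ for $k\le k_0$.

By (10), $-\mathbb E[\chi_bF^Z_k]$ lies between $cr^Z_k$ and $Cr^Z_k$. Since $r^Z_k$ is non-decreasing, (12) shows that $\mathsf T_{\chi_b}$ lowers $\nu^Z_k$ by an amount in $[c_2r^Z_k,C_2r^Z_k]$. The constants $c_2,C_2>0$ do not depend on $\mu$. Fix $\mu$ so that

$$c_2\,\mu\min\{1,c_1/4\}>8\Lambda.$$

Then $\|\chi_b\|\le C/h$. We will work at points where both runs satisfy

$$3\kappa-C_2r_k\le\nu_k\le8\kappa-c_2r_k\qquad\text{for all }k.\tag{13}$$

By the choice of $\mu$, at such points

$$\nu_k\ge0\quad\Longrightarrow\quad q_k<\min\{1,c_1/4\}\,hT.\tag{14}$$

#### A.2.4 From a Gap Between Maxima to a Witness

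Put $C_3=1+4C_1$.

**Lemma 10.** *Suppose $s+C_3hT\le\pi_*$. Let $\Omega\subseteq\mathcal Y$ have positive probability and depend only on $(G_*,\xi)$. Suppose that on $\Omega$, (13) holds and $M^Z-M^{Z'}\ge J$, for a fixed ordering $(Z,Z')$ of the runs and some $J\in(0,T]$. Then there is a witness of size $c\,hT\sqrt{J\,\mathbb P(\Omega)}$ at level $s+C_3hT$.*

*Proof.* Let $S=\Omega\cap\{0<G+M^Z\le J\}$. Since $0\le M^Z\le8\kappa T$ on $\Omega$, integrating over $G$ gives $\mathbb P(S)\ge cJ\,\mathbb P(\Omega)$.

On $S$ we have $G+M^{Z'}\le0$. So run $Z'$ never activates the sample, and $G\le0$. The rest of the proof concerns run $Z$. It has $\max_ku_k\le2J\le y_0/8$, so (10) holds and its forces are non-negative.

Run $Z$ first activates the sample at some index $k_1\ge1$, and $\nu_{k_1-1}>0$. By (14), $q_{k_1-1}<hT$. Hence $\pi_{k_1-1}\le s+C_1\eta+hT$. Put $\ell=\lceil hT/\eta_Z\rceil$. Since $\eta\le hT$, another $\ell+1$ steps raise the clock by at most $3C_1hT$. The index $k_1+\ell$ is therefore within the horizon, and

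$$\pi_{k_1+\ell}\le s+C_3hT.$$

For $k_1\le k<k_1+\ell$ we have $q_k\le ChT$, so (13) gives $\nu_k\ge-C\sqrt T$. Thus $u_k\ge-C\sqrt T(k-k_1)\eta_Z$ in this range. If $k>k_1$ and the sample is active at $k_1,\dots,k-1$, then (3) and (10) give

$$z_k\ge(k-k_1)\,\eta_Z\big(\phi y_0/8-C\sqrt T\big)>0.$$

By induction, $F_k\ge y_0/4$ at all these $\ell$ indices. So for every $k$ with $\pi_k\ge s+C_3hT$, we have $\eta_Z\sum_{j<k}F_j\ge y_0hT/4$ on $S$. Multiply by $\mathbf 1_S/\sqrt{\mathbb P(S)}$ and take expectations. ∎

#### A.2.5 Amplification

**Lemma 11.** *There is a constant $C_4$ for which the following hold.*

1. *If $C_3\eta\le\pi_*$, there is a witness of size $e^{-C_4(T/\eta)^2}T^{5/2}$ at level $C_3\eta$.*
2. *Suppose there is a witness of size $\delta T^{5/2}$ at level $s$, with $0<\delta\le1$. If $h\in[\eta/T,1]$ and $s+C_3hT\le\pi_*$, there is a witness of size $e^{-C_4/h^2}\sqrt\delta\,T^{5/2}$ at level $s+C_3hT$.*

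*Proof.* For item 1, take $s=0$ and $h=\eta/T$, so that $k_0=0$ and $q_k=\pi_k$ in both runs. Let $\Omega=\mathsf T_{\chi_b}\Omega_0$. On $\Omega$, (13) holds and $\nu_k\le7\kappa$. Since $q_0=0$, we also have $\nu^A_0\ge4\kappa$, and so $M^A\ge4\kappa\eta$.

By (11) and (14), $\nu^B_k<0$ whenever $k\eta'\ge\eta/4$. The first such grid time is at most $\eta/2$, because $\eta'\le\eta/2$. Hence $M^B\le7\kappa\eta/2$. Lemmas 9 and 10, with $J=\kappa\eta/2$, give a witness of size

$$c\,h^{3/2}T^2e^{-C/h^2}\ge e^{-C_4/h^2}T^{5/2}.$$

For item 2, let $(X,Y)$ and $\chi$ belong to the given witness, and put $D=\delta T^{5/2}$. Define $\chi_b$ using this $X$ and $s$. We have $\mathbb E[\chi F^Y_k]=0$ for all $k$. The runs share $F_0$, so item 4 of Proposition 2 gives

$$0\le\mathbb E[\chi F^X_k]=\mathbb E[\chi(F^X_k-F_0)]\le C\sqrt T.$$

By (12), for a small constant $c_3\in(0,1]$, the shift $\mathsf T_{c_3\chi}$ has three effects:

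- it leaves run $Y$ unchanged;
- it changes each $\nu^X_k$ by at most $\kappa$;
- it raises $\bar u^X_k$ by at least $c_3D/4$ for every $k\ge k_0$.

For $\omega\in\Omega_0$, consider $\omega^0=\mathsf T_{\chi_b}\omega$ and $\omega^1=\mathsf T_{\chi_b+c_3\chi}\omega$. Both satisfy (13). Since $q^X_k=0$ for $k\le k_0$, the maximum of $\bar u^X$ at $\omega^0$ is attained at an index that is at least $k_0$. Therefore

$$M^X(\omega^1)\ge M^X(\omega^0)+c_3D/4,\qquad M^Y(\omega^1)=M^Y(\omega^0).$$

At one of the two points, $|M^X-M^Y|\ge J:=c_3D/8$.

Partition $\Omega_0$ into four parts, according to the first point at which this holds and the run with the larger maximum there. Some part has at least a quarter of the probability. By Lemma 9, its image under the corresponding shift has probability at least $c\sqrt Te^{-C/h^2}$. Lemma 10 gives a witness of size

$$c\,hT\big(\delta T^{5/2}\sqrt T\,e^{-C/h^2}\big)^{1/2}\ge e^{-C_4/h^2}\sqrt\delta\,T^{5/2}.\qquad∎$$

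#### A.2.6 Conclusion

Choose a constant $h_*\le\frac12$ with $8C_3h_*\le c_1/4$, and assume $\eta\le h_*T/2$. Define

$$h_i=\frac{2\eta}T\Big(\frac43\Big)^{i/2},\qquad\delta_i=e^{-4C_4/h_i^2}.$$

Item 1 of Lemma 11 gives a witness of size $\delta_0T^{5/2}$. Since $e^{-C_4/h_i^2}\sqrt{\delta_i}=\delta_{i+1}$, item 2 with $h=h_i$ takes us from $\delta_i$ to $\delta_{i+1}$. Apply it for every $i$ with $h_i\le h_*$. All these applications are permitted, because the level never exceeds

$$C_3T\Big(\frac{h_*}2+\frac{h_*}{1-\sqrt3/2}\Big)\le8C_3h_*T\le\pi_*.$$

The final witness has size at least $e^{-4C_4/h_*^2}T^{5/2}$. Lemma 8 and item 1 of Proposition 2, applied to the finitely many pairs of iterates, prove the theorem. ∎

### A.3 Proof of Theorem 6

Here $p_k=1$. We use $V$, $\zeta$ and (9) from A.2.1, which require no relation between the step sizes. Let $\lambda=\log(1/T)$, and let $\tilde O(\cdot)$ hide factors $C\lambda^C$.

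Call $(G_*,\xi)$ *typical* if $|G_*|,|\xi_0|\le\lambda$ and $\max|\zeta_k|\le\lambda\sqrt T$. By Borell–TIS, this fails with probability $O(T^{100})$. The same is true of the condition $|G|\le\lambda$. When both hold, $y,\xi_k,z_k,F_k$ are $\tilde O(1)$ by (6), and $z_k=a_kG+\tilde O(T)$.

By item 3 of Proposition 2, there is a threshold $\theta_k=\theta_k(G_*,\xi)$ such that the sample is active at step $k$ for $G>\theta_k$ and inactive for $G<\theta_k$. At typical points, $\theta_k=\tilde O(T)$.

#### A.3.1 Four Kinds of Samples

Let $z^+$ solve $z^+=u+K(y\mathbf 1-z^+)$, the recursion of a sample treated as always active. At typical points with $|G|\le\sqrt T$, equations (3) and (9) show that the increments of $u$, $z$ and $z^+$, divided by the step size, are respectively

$$V,\qquad V+\phi y\,\mathbf 1\{z_k>0\},\qquad V+\phi y,$$

up to errors $\tilde O(\sqrt T)$. This remains true after any sufficiently small shift of $u$. Choose a deterministic $\kappa'=\tilde O(\sqrt T)$ that exceeds these errors by at least $\sqrt T$. There are four cases, which are the same for both runs.

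- *Rising:* $V>\kappa'$. Both $u$ and $z$ increase, and they agree until the first activation. So $z_k>0$ exactly when $u_k>0$.
- *Falling:* $V<-\phi y-\kappa'$. Both $z$ and $z^+$ decrease, and they agree until the first inactive index. So $z_k>0$ exactly when $z^+_k>0$.
- *Repelled:* $-\phi y+\kappa'<V<-\kappa'$. The activation never changes, so $z_k>0$ exactly when $z_0>0$.
- *Grazing:* all other values of $V$. Given $G_*$, these have probability $\tilde O(\sqrt T)$.

#### A.3.2 The Kernels Agree

**Lemma 12.** *There is a real constant $\gamma_0$, depending only on $g$ and $\phi$, such that both runs satisfy $R_{kj}=1+\gamma_0(t_k-t_j)+\tilde O(T^{3/2})$.*

*Proof.* Let $\psi_0=0$ and $\|\psi\|_\infty\le1$. Shift $u$ by $s\psi$, with $s\downarrow0$, and mark the shifted quantities with a superscript $s$. We treat the two terms of $F_k=y\mathbf 1\{z_k>0\}-\sigma(z_k)$ separately.

By item 3 of Proposition 2, $|\theta^s_k-\theta_k|\le8s$ always. For rising and falling samples, the threshold is the root of $u_k$ or $z^+_k$. Both are affine in $G$ with slope $1+O(T)$, and both change by $s(\psi_k+O(T))$. So $\theta^s_k-\theta_k=-s(\psi_k+O(T))$. For repelled samples, $\theta^s_k=\theta_k=0$. Integrating over $G$, the expectation of the first term changes by

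$$s\Big((2\pi)^{-1/2}\,\mathbb E\big[y\,\mathbf 1\{V\notin[-\phi y,0]\}\big]\,\psi_k+\tilde O(\sqrt T)\Big)+o(s).$$

Item 3 and a Gaussian change of measure also give

$$\mathbb E|z^s_j-z_j|\le\mathbb E[z_j(G+8s)-z_j(G-8s)]\le Cs.$$

Hence $\mathbb E|F^s_j-F_j|\le Cs$, and (3) yields $\mathbb E|z^s_k-z_k-s\psi_k|\le CTs$. Since $\mathbb P(z_k>0)=\frac12+\tilde O(T)$, the expectation of $\sigma(z_k)$ changes by $s(\psi_k/2+\tilde O(T))+o(s)$.

Altogether, $\sum_i\Gamma_{ki}\psi_i=\gamma_0\psi_k+\tilde O(\sqrt T)$, where

$$\gamma_0=(2\pi)^{-1/2}\,\mathbb E\big[y\,\mathbf 1\{V\notin[-\phi y,0]\}\big]-\tfrac12.$$

Take $\psi_i=\frac12R_{ij}$ for $i>j$ and $\psi_i=0$ otherwise. Then (4) gives $R_{k+1,j}-R_{kj}=\eta(\gamma_0+\tilde O(\sqrt T))$. Sum over $k$. ∎

#### A.3.3 The Thresholds Agree

Extend all sequences to right-continuous step functions on $[0,T]$. Define

$$I(t)=\int_0^tF,\qquad\Delta=\sup_{t\le T}\|I^A(t)-I^B(t)\|,\qquad\epsilon=\Delta+T^{5/2}.$$

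By item 4 of Proposition 2, $\epsilon\le CT^{3/2}$. Let $(\mathcal K\psi)(t)=\int_0^t(1+\gamma_0(t-s))\psi(s)\,ds$. By Lemma 12, at typical points with $|G|\le\lambda$, both runs satisfy

$$u=aG+bG_*+\mathcal K\xi+\tilde O(T^{5/2}),\qquad z=u+\phi\mathcal KF+\tilde O(T^{5/2}),\tag{15}$$

uniformly in time. The first identity also holds in $L^2$ at each time.

By (4), $|a^A-a^B|$ and $|b^A-b^B|$ are at most $\Delta+CT^3$. Put $\Xi(t)=\int_0^t(\xi^A-\xi^B)$, so that $\mathcal K(\xi^A-\xi^B)=\Xi+\gamma_0\int_0^\cdot\Xi$. Each $\Xi(t)$ is Gaussian with standard deviation at most $\sqrt\phi\,\Delta$. It follows that

$$\|u^A(T)-u^B(T)\|=\tilde O(\epsilon).\tag{16}$$

At typical points $\Xi$ is $\tilde O(1)$-Lipschitz. By a union bound over a grid of mesh $T^3$, we may add the condition $\sup|\Xi|=\tilde O(\epsilon)$ to the definition of typical, at a cost of $O(T^{100})$ in probability. Then $\sup_t|u^A-u^B|=\tilde O(\epsilon)$ for $|G|\le\lambda$.

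As in (7), put $P(z)=F(1,z,y)+4z$ and $\mathcal L=(\mathrm{Id}+4\phi\mathcal K)^{-1}$. Equation (15) becomes

$$z=\mathcal Lu+\phi\mathcal L\mathcal K\,P(z)+\tilde O(T^{5/2}).$$

The operators and the function $P$ are now common to both runs. We have $\mathcal L=\mathrm{Id}+O(T)$ in the supremum norm, and $\mathcal L\mathcal K$ is a Volterra operator with positive kernel $1+O(T)$.

Evaluate run $A$ at $G$ and run $B$ at $G+\epsilon'$, where $|G|\le1$. For a large enough $\epsilon'=\tilde O(\epsilon)$, the terms outside the integral $\phi\mathcal L\mathcal KP(z)$ are larger for run $B$ at all times. Induction over the merged time grid gives $z^B(t;G+\epsilon')\ge z^A(t;G)$. The same holds with the runs exchanged. Hence, at typical points,

$$|\theta^A(t)-\theta^B(t)|\le\epsilon'\qquad\text{for all }t\le T.\tag{17}$$

#### A.3.4 Conclusion

Fix a typical point. Let $\tau(G)$ be the total time during which the activations of the two runs differ. It vanishes for $|G|>\sqrt T$, and (17) gives $\int\tau(G)\,dG\le T\epsilon'$.

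For repelled samples $\tau=0$, and for grazing samples $\tau\le T$. For rising or falling samples, a disagreement at time $t$ forces $|G-\theta^B(t)|\le\epsilon'$. Then $|u^B(t)|$ or $|z^{+,B}(t)|$, respectively, is at most $2\epsilon'$. That sequence is monotone with speed at least $\sqrt T$, so $\tau=\tilde O(\epsilon/\sqrt T)$. Using $\int\tau^2\le\sup\tau\int\tau$,

$$\mathbb E[\tau^2;\ \text{typical}]\le T\epsilon'\cdot\tilde O\big(\epsilon/\sqrt T+T\sqrt T\big)=\tilde O\big(\epsilon^2\sqrt T+\epsilon T^{5/2}\big).$$

At typical points with $|G|\le\lambda$, the form of the force and (15) give

$$\sup|I^A-I^B|\le y\tau+T\sup|z^A-z^B|,\qquad\sup|z^A-z^B|\le\tilde O(\epsilon)+C\sup|I^A-I^B|.$$

So $\sup|I^A-I^B|=\tilde O(\tau+T\epsilon)$ there. The remaining points contribute $O(T^{50})$ to $\Delta^2$, by the fourth moment bound. Therefore

$$\epsilon^2\le2\Delta^2+2T^5=\tilde O\big(\epsilon^2\sqrt T+\epsilon T^{5/2}\big).$$

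For small $T$, the first term is absorbed on the left, leaving $\epsilon=\tilde O(T^{5/2})$. Equation (16) and item 1 of Proposition 2 complete the proof. ∎

### A.4 Proof of Proposition 5

Up to a constant, $f=f_1-f_2$, where

$$f_1(w)=\frac1{2N}\sum_i\sigma(\langle w,x_i\rangle)^2,\qquad f_2(w)=\frac1N\sum_iy_i\,\sigma(\langle w,x_i\rangle).$$

The gradient of $f_1$ is $\beta$-Lipschitz for some $\beta$, and $f_2$ is convex. Gradient flow is the inclusion $\dot w\in-\nabla f_1(w)+\partial f_2(w)$, and (2) is an Euler scheme for it.

The right-hand side is upper semicontinuous, has non-empty compact convex values, and grows at most linearly. We use three classical facts about such inclusions (Filippov, 1988, Chapter 2):

- solutions exist for all positive and negative times;
- the set reachable from a point at a given time is connected;
- as the step size vanishes, Euler polygons are precompact on bounded intervals, and their limits are solutions.

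By monotonicity of $\partial f_2$, any two solutions satisfy $\frac d{dt}\|w-w'\|_2^2\ge-2\beta\|w-w'\|_2^2$. Hence, for $t\le T$,

$$\|w(t)-w'(t)\|_2\le e^{\beta T}\|w(T)-w'(T)\|_2.$$

The endpoint therefore determines the trajectory, and $\Psi:w(T)\mapsto w(0)$ is a Lipschitz map of $\mathbb R^d$. By the area formula, $\Psi^{-1}(w_0)$ is at most countable for almost every $w_0$. It is also the reachable set of $w_0$, so it is non-empty and connected, and hence a single point.

Taking $T=1,2,\dots$ gives uniqueness for all time. Uniqueness and the third fact give convergence of gradient descent. ∎
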